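\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\Hyp}{\R\mathrm{H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{es}[theorem]{Example}

\title{A Cohomological Representation Theorem for Linear GENEOs on Homogeneous Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

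\begin{document}
\maketitle

\begin{abstract}
Group Equivariant Non-Expansive Operators (GENEOs) model symmetry-preserving layers in machine learning. Conti, Frosini and Quercioli proved that a linear GENEO between finite domains, with a transitive action on the output, is an integral of reparameterizations against a permutant measure of total variation at most one. They left open the case of infinite domains. We determine exactly when their theorem holds, with uniformly continuous reparameterizations, on a homogeneous space $G/K$, where $G$ is any connected Lie group and $K$ any compact subgroup. It holds if and only if some $K$-equivariant map $G\to K$ pulls every real cohomology class back to the class of a left-invariant form. The proof builds the measure by an obstruction theory in which real cochains are rounded to integral ones according to the Haar measure of a compact group. It requires neither amenability nor a lattice.

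We then list all simply connected symmetric spaces on which the theorem holds, both for arbitrary input domains and for operators from the space to itself. For real hyperbolic $n$-space, and for the space of positive definite $n\times n$ matrices, it holds precisely when $n$ is odd. On the spaces of noncompact type outside our list, the only permutant measure on uniformly continuous maps $G/K\to G$ is zero.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} Group equivariant non-expansive operator, permutant measure, invariant random section, Lie algebra cohomology, symmetric space

\medskip
\noindent\textbf{MSC 2020:} 22F30, 47B38, 53C35, 55S40, 60G60, 68T07

\section{Introduction}

Group Equivariant Non-Expansive Operators (GENEOs) describe observers that process data while respecting a group of symmetries \cite{BFGQ}. One way to build them is to combine reparameterized copies of the input. Let a group $G$ act on an input domain $X$ and, through a homomorphism $T$, on an output domain $Y$. A signed measure $\mu$ on maps $h\colon Y\to X$ is called \emph{permutant} if it is invariant under $h\mapsto ghT(g^{-1})$ \cite{BBBFQ,AFF}. It defines the equivariant operator
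\begin{equation}\label{eq:rep}
F_\mu(\p)=\int \p h\ d\mu(h),
\end{equation}
which is non-expansive if the total variation $\|\mu\|$ is at most $1$.

When the domains are finite and the action on $Y$ is transitive, every linear GENEO arises in this way. Bocchi et al.\ \cite{BBBFQ} proved this for $X=Y$, and Conti, Frosini and Quercioli \cite{CFQ} proved it for arbitrary $X$. The latter paper ends with two problems: to remove the finiteness assumption, and to find methods for constructing permutant measures.

We address both problems for the continuous domains of Geometric Deep Learning, that is, for Riemannian homogeneous spaces. On such a space the maps $h$ need some regularity, since $\p h$ should again be a signal. We ask that they be uniformly continuous, which on a compact domain just means continuous.

The representation theorem then holds for some domains and fails for others, and topology alone does not separate the two cases. It holds on Euclidean spaces and on hyperbolic $3$-space. It fails on the hyperbolic plane, although that plane is contractible and has Lipschitz fields of orthonormal frames. Our main result gives the exact condition, in terms of left-invariant forms on $G$.

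\subsection*{Relation to Other Representations and Obstructions}

Linear equivariant operators on homogeneous spaces are known to be given by invariant kernels \cite{KT,CGW}. A kernel prescribes the law of $h(y)$ separately for each $y$. The difficulty in \eqref{eq:rep} is to couple these laws into one random map that is both regular and invariant. Without invariance, this is the problem of representing a Markov chain by random maps \cite{BC,Quas,JKR}. The continuous representations found there assume full support or regular densities. Jost, Kell and Rodrigues \cite{JKR} also point out that some earlier constructions depend on a global frame. Section~\ref{Building} uses an invariant random version of that idea.

The Euler class obstructs nonvanishing vector fields on measured foliations \cite{Connes,Bermudez} and, in a bounded form, on manifolds of bounded geometry \cite{Weinberger,KKT}. Our necessary conditions come from averaging differential forms, as in the theory of measured foliations. In the positive direction, Deligne and Sullivan \cite{DS} showed that flat complex vector bundles over finite complexes become trivial on finite covers. Sullivan \cite{Sullivan} deduced that closed hyperbolic manifolds have stably parallelizable finite covers. Results of this kind can supply invariant random frames for particular groups with lattices (Example~\ref{es:frames}).

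The main work of this paper is to prove that one cohomological condition is sufficient for all $G$ and $K$. The closest technique is that of Chambers, Dotterrer, Manin and Weinberger \cite{CDMW}. They construct Lipschitz homotopies on finite complexes skeleton by skeleton, replacing real cochains by nearby integral ones. We follow this scheme on an infinite random complex. The new step is to make all the choices, including the torsion ones, with a law that is invariant under a possibly non-amenable group.

\subsection*{Main Contributions}
\begin{itemize}
\item \textbf{Characterization of the Domains:} We give a necessary and sufficient condition for the representation theorem to hold on $G/K$ (Theorem~\ref{maint}). When it holds, the maps can be taken smooth and Lipschitz, with $\|\mu\|=\|F\|$.
\item \textbf{Construction of Permutant Measures:} From Poisson processes and Haar measures we build one random field that represents all linear GENEOs with a given output domain.
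\item \textbf{Classification of Symmetric Spaces:} We list the simply connected symmetric spaces on which the theorem holds, for arbitrary $X$ and for $X=Y$ (Theorem~\ref{teo:sym}).
\item \textbf{Absence of Permutant Measures:} On every other symmetric space of noncompact type, no nonzero operator with input domain $G$ has a representation, whatever total variation is allowed (Theorem~\ref{teo:none}).
\end{itemize}

\subsection*{Outline of the Paper}
Section~\ref{Preliminaries} fixes the setting. Section~\ref{Building} reduces the problem to the existence of random frames, and Section~\ref{Representation} proves the main theorem. Sections~\ref{Symmetric} and~\ref{Absence} treat symmetric spaces. Section~\ref{Application} applies the results to domains used in machine learning, and Section~\ref{Conclusions} states what remains open.

\section{Preliminaries}\label{Preliminaries}

\subsection{Homogeneous domains and GENEOs}

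Let $G$ be a connected Lie group, $K\ne G$ a compact subgroup, and $Y=G/K$, with base point $o$. The homomorphism $T$ is the action of $G$ on $Y$. It need not be injective, and we write $gy$ for $T(g)(y)$. We give $G$ a Riemannian metric invariant under left translations by $G$ and right translations by $K$. Quotients of $G$ by closed subgroups of $K$ carry the quotient metrics. Different choices are bi-Lipschitz equivalent. The two invariances imply
\begin{equation}\label{eq:metric}
|d(gk,g'k')-d(k,k')|\le d(g,g')\qquad(g,g'\in G,\ k,k'\in K).
\end{equation}

An \emph{input domain} is a complete connected Riemannian manifold $X$ on which $G$ acts smoothly by isometries. Both $G$ and $Y$ are input domains. We write $C_0$ and $C_b$ for the spaces of continuous real functions that vanish at infinity and that are bounded, with the uniform norm.

\begin{definition}
A \textbf{linear Group Equivariant Operator} (GEO) from $X$ to $Y$ is a bounded linear map $F\colon C_0(X)\to C_b(Y)$ with $F(\p g)=F(\p)T(g)$ for all $\p$ and $g$. It is a \textbf{linear GENEO} if $\|F\|\le1$.
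\end{definition}

Applying the Riesz theorem to $\p\mapsto F(\p)(o)$ shows that the formula
\[
F(\p)(go)=\int_X\p(gx)\,d\kappa(x)
\]
gives a bijection between linear GEOs and $K$-invariant finite signed measures $\kappa$ on $X$, with $\|F\|=\|\kappa\|$. We call $\kappa$ the \emph{kernel} of $F$. If $G$ acts properly on $X$, a closed subgroup preserving a nonzero finite measure is compact. In that case our assumption on $K$ excludes no nonzero operator.

\begin{definition}
A \textbf{permutant measure} is a finite signed Borel measure on $C(Y,X)$, with the compact-open topology, that is invariant under $h\mapsto ghT(g^{-1})$ for all $g\in G$. A random map is \textbf{invariant} if its law is permutant. A linear GENEO is \textbf{representable} if it equals $F_\mu$ for a permutant measure $\mu$ that is concentrated on uniformly continuous maps and has $\|\mu\|\le1$.
\end{definition}

The integral \eqref{eq:rep} is taken pointwise. It defines a linear GEO with $\|F_\mu\|\le\|\mu\|$, whose kernel is the image of $\mu$ under $h\mapsto h(o)$. We will often use that an invariant law remains invariant when conditioned on an invariant event of positive probability.

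\subsection{Maps into compact Lie groups}\label{ss:top}

Cohomology has real coefficients unless others are indicated. The cohomology of the complex of left-invariant forms on $G$ is denoted by $H^*(\fg)$. We call a class in $H^*(G)$ \emph{left-invariant} if it contains a closed left-invariant form.

Suppose that $K$ is connected, and fix $j\ge1$. The abelian group $\pi_j(K)$ is finitely generated. Write it as $\Z^m\oplus\Theta$ with $\Theta$ finite, and write its elements as $a=(a',a'')$. By the Cartan--Serre theorem, the rational Hurewicz map of $K$ is injective \cite{MM}. Hence there is a class $\omega\in H^j(K;\R^m)$ with
\begin{equation}\label{eq:omega}
\langle\omega,a\rangle=a'\qquad(a\in\pi_j(K)).
\end{equation}

For each $a$, fix a Lipschitz representative $(\Delta^j,\partial\Delta^j)\to(K,1)$. Let $N$ be a simplicial complex of dimension at most $j$ with ordered vertices, so that each simplex is identified with a standard one. A cochain $b\in C^j(N;\pi_j(K))$ determines a map $u_b\colon N\to K$. It equals $1$ on the skeleton $N^{j-1}$, and it equals the chosen representative of $b(\sigma)$ on each $j$-simplex $\sigma$. We multiply maps into $K$ pointwise, and we use the following facts of elementary obstruction theory \cite{Whitehead}.
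\begin{enumerate}
\item[(O1)] $u_{b_1+b_2}\simeq u_{b_1}\cdot u_{b_2}$, and $u_{\delta c}\simeq1$ for every $c\in C^{j-1}(N;\pi_j(K))$.
\item[(O2)] A map $N\to K$ that is null-homotopic on $N^{j-1}$ is homotopic to some $u_b$.
\item[(O3)] $\langle\omega,(u_b)_*z\rangle=b'(z)$ for every real $j$-cycle $z$ of $N$.
\end{enumerate}
We call a map from a complex to $K$ \emph{inessential} if it is null-homotopic on every finite subcomplex.

\section{Building linear GENEOs via random frames}\label{Building}

This section shows that one random object governs the representation of all operators.

\begin{definition}
Let $M$ be a closed subgroup of $K$. A \textbf{random $M$-frame} is an invariant random smooth section of $G/M\to Y$ whose derivative is bounded by a non-random constant. For trivial $M$ we speak of a \textbf{random frame}.
\end{definition}

\begin{es}\label{es:frames}
For the rigid motions of $\R^n$, a constant orthonormal frame chosen with Haar measure is a random frame. If $G$ is compact, a Haar-random translate of any smooth section of $G/M\to Y$ is a random $M$-frame. If $\Gamma$ is a torsion-free cocompact lattice and $\Gamma\backslash G\to\Gamma\backslash Y$ has a smooth section, we obtain a random frame by lifting it to $Y$ and translating it by a random point of $G/\Gamma$.
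\end{es}

\begin{proposition}\label{prop:build}
Assume that a random $M$-frame exists and that $M$ fixes a point in every $K$-orbit of $X$. Then every linear GEO $F$ from $X$ to $Y$ equals $F_\mu$ for a permutant measure $\mu$ concentrated on smooth Lipschitz maps, with $\|\mu\|=\|F\|$.
\end{proposition}

\begin{proof}
Let $s$ be the random $M$-frame, $\mathbb P$ its law, and $\kappa$ the kernel of $F$. By measurable selection there is a Borel map $x\mapsto\bar x$ such that $\bar x\in Kx$ is fixed by $M$. The map $gM\mapsto g\bar x$ is smooth and equivariant, so its derivative has constant norm. Hence $h_{s,x}(y):=s(y)\bar x$ is smooth and Lipschitz.

Let $\mu$ be the image of $\mathbb P\otimes\kappa$ under $(s,x)\mapsto h_{s,x}$. It is permutant because $s$ is invariant. The law of $s(o)$ is the $K$-invariant probability measure on $K/M$. Therefore
\[
F_\mu(\p)(o)=\int_X\int_K\p(kx)\,dk\,d\kappa(x)=\int_X\p\,d\kappa .
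\]
Thus $F_\mu=F$, and $\|F\|\le\|\mu\|\le\|\kappa\|=\|F\|$.
\end{proof}

For a finite group one can choose the values $s(y)$ independently and uniformly in the fibres of $G\to Y$. The same argument then gives the theorem of \cite{CFQ}. On a manifold the values of $s$ must be correlated, and the next result shows that this difficulty cannot be avoided.

\begin{proposition}\label{prop:converse}
Let $x\in X$ have stabilizer $M$ in $K$, and let $Z'$ be a compact $K$-invariant tubular neighbourhood of $Z=Kx$. Assume that some linear GENEO whose kernel is a probability measure supported in $Z'$ is representable. Then a random $M$-frame exists. In particular, a random frame exists whenever $G\to Y$ has an invariant random uniformly continuous section.
\end{proposition}

\begin{proof}
The representing measure has total mass $1$ and total variation at most $1$. It is therefore the law of an invariant random map $h$. Set $\hat h(g)=g^{-1}h(go)$. The law of $\hat h$ is invariant under left translations of the argument, and $\hat h(gk)=k^{-1}\hat h(g)$. Each $\hat h(g)$ is distributed according to the kernel, so by continuity $\hat h(G)\subseteq Z'$ almost surely. The inequality
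\[
d(\hat h(gv),\hat h(g))\le\max_{z\in Z'}d(z,vz)+d(h(gvo),h(go))
\]
shows that $\hat h$ is uniformly continuous. Composing with the tubular retraction gives a random map $\rho\colon G\to Z$ with the same properties.

By the Mostow--Palais theorem, embed $Z$ equivariantly in an orthogonal representation of $K$. Choose $\eps>0$ such that the nearest-point projection onto $Z$ is smooth within distance $2\eps$ of $Z$. For some $\tau>0$, the invariant event
\[
|\rho(gv)-\rho(g)|\le\eps\quad\text{for all $g$ and all $v\in B(1,\tau)$}
\]
has positive probability. Condition on it. Let $\chi$ be a smooth probability density for left Haar measure, compactly supported in $B(1,\tau)$ and invariant under conjugation by $K$. Let $\rho_1(g)$ be the projection onto $Z$ of
\[
\int\rho(gv)\chi(v)\,dv=\int\rho(v)\chi(g^{-1}v)\,dv .
\]
Then $\rho_1$ is smooth, its law is invariant, and $\rho_1(gk)=k^{-1}\rho_1(g)$. Its derivative is bounded in terms of $\chi$, $\eps$ and $Z$ only. Identifying $Z$ with $K/M$, we obtain the random $M$-frame $s(go)=g\rho_1(g)$.

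For the last statement take $X=G$ and $x=1$. The law of the given section represents the GENEO whose kernel is the Haar probability measure of $K$.
\end{proof}

\section{A representation theorem for linear GENEOs on homogeneous spaces}\label{Representation}

We can now state our main result.

\begin{theorem}\label{maint}
Let $G$ be a connected Lie group, $K$ a compact subgroup, and $Y=G/K$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] For every input domain $X$, every linear GEO $F$ from $X$ to $Y$ equals $F_\mu$ for a permutant measure $\mu$ concentrated on smooth Lipschitz maps, with $\|\mu\|=\|F\|$.
\item[(b)] Every linear GENEO from $G$ to $Y$ whose kernel has a smooth, compactly supported density is representable.
\item[(c)] A random frame exists.
\item[(d)] There is a continuous map $r\colon G\to K$, with $r(gk)=r(g)k$ for all $g\in G$ and $k\in K$, such that every class in $r^*H^*(K)$ is left-invariant.
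\end{enumerate}
\end{theorem}

The statement that all linear GENEOs with output domain $Y$ are representable lies between (a) and (b), so it too is equivalent to (d). Section~\ref{Building} already relates (a), (b) and (c). We first show that (d) is necessary.

\begin{proposition}\label{prop:nec}
Statement (c) implies statement (d).
\end{proposition}

\begin{proof}
For a random frame $s$, set $r_s(g)=s(go)^{-1}g\in K$. Then $r_s(gk)=r_s(g)k$, and the law of $r_s$ is invariant under left translations of the argument. By \eqref{eq:metric}, the derivative of $r_s$ has a non-random bound.

The group $G$ deformation retracts onto a compact subgroup. Hence there are countably many homotopy classes of maps $G\to K$, and each is open. Each is also invariant under translations, because $G$ is connected. After conditioning, we may assume that $r_s$ is almost surely homotopic to one fixed equivariant map $r$.

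Let $\alpha$ be a closed form on $K$. The form $\eta=\E[r_s^*\alpha]$ is left-invariant. By Fubini's theorem, $\int_z\eta=\langle r^*[\alpha],z\rangle$ for every smooth cycle $z$ in $G$. Taking $z$ to be a boundary shows that $\eta$ is closed, and then $[\eta]=r^*[\alpha]$.
\end{proof}

For the converse we need three lemmas. They provide an invariant discretization of $Y$, controlled extensions over simplices, and an invariant way to correct these extensions. Statement (d) forces $K=r(G)$ to be connected, so Section~\ref{ss:top} applies.

\begin{lemma}\label{lem:net}
For every $\eps>0$ there is a random countable ordered set $V\subseteq G$, with law invariant under left translations, such that $d(vo,wo)\ge\eps$ for distinct $v,w\in V$, and $d(y,Vo)\le\eps$ for all $y\in Y$.
\end{lemma}

\begin{proof}
Let $\Pi_1,\Pi_2,\dots$ be independent Poisson processes on $G$ whose intensity is a left Haar measure. Set $V_0=\emptyset$. Obtain $V_i$ from $V_{i-1}$ by adding every $v\in\Pi_i$ such that $d(vo,wo)\ge\eps$ for all other $w\in V_{i-1}\cup\Pi_i$. Let $V=\bigcup_iV_i$, and order it by independent uniform labels. Invariance and separation are clear.

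Fix $y\in Y$ and $\tau>0$. Almost surely, some $\Pi_i$ has exactly one point over $B(y,\eps+\tau)$, and this point lies over $B(y,\tau)$. Whether or not it is added, $d(y,V_io)<\eps+\tau$. Apply this to rational $\tau$ and a countable dense set of points $y$.
\end{proof}

\begin{lemma}\label{lem:ext}
For all $j\ge1$ and $L>0$ there are $L'>0$ and a Borel rule that extends each null-homotopic $L$-Lipschitz map $\partial\Delta^j\to K$ to an $L'$-Lipschitz map $\Delta^j\to K$.
\end{lemma}

\begin{proof}
Fix a small ball around $1\in K$ on whose closure the logarithm is smooth. By the Arzel\`a--Ascoli theorem there are maps $c_1,\dots,c_l$ in the given family such that, for every $c$ in the family, some $c_i^{-1}\cdot c$ takes values in this ball. Fix a Lipschitz extension of each $c_i$. Given $c$, take the first suitable $i$. Use the homotopy $c_i\cdot\exp(\tau\log(c_i^{-1}\cdot c))$, $0\le\tau\le1$, on a collar of $\partial\Delta^j$, and a rescaled copy of the extension of $c_i$ inside it.
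\end{proof}

The next lemma is the central step. It shows that a suitable family of bounded corrections is parametrized by a coset in a compact group, and so carries a canonical probability measure. We use the notation of Section~\ref{ss:top}.

\begin{lemma}\label{lem:round}
Let $N$ be a countable, locally finite, ordered simplicial complex of dimension at most $j$. Let $f\colon N\to K$ be inessential on $N^{j-1}$, and let $\beta\in C^j(N;\R^m)$ satisfy
\begin{equation}\label{eq:beta}
\beta(z)=\langle\omega,f_*z\rangle\quad\text{for every finite real $j$-cycle $z$.}
\end{equation}
Then there is a random cochain $b\in C^j(N;\pi_j(K))$ such that $f\cdot u_b$ is inessential and
\[
\|b'+\beta\|_\infty\le j+1 .
\]
Its law is a Borel function of $N$, of $\beta$, and of the homotopy classes of $f$ on finite subcomplexes. This law is preserved by isomorphisms of these data.
\end{lemma}

\begin{proof}
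For a finite subcomplex $Q$, define
\[
E_Q=\left\{(b,\gamma)\in C^j(Q;\pi_j(K))\times C^{j-1}(Q;\R^m)\ :\ f\cdot u_b\simeq1\text{ on }Q,\ \ b'+\beta=\delta\gamma\right\}.
\]
This set is nonempty. Indeed, (O2) gives a cochain $b$ with $f\simeq u_{-b}$ on $Q$. By \eqref{eq:beta} and (O3), the cochain $b'+\beta$ vanishes on all real $j$-cycles of $Q$, so it is a coboundary. By (O1), the set $E_Q$ is a coset of the closed subgroup
\[
\{(b,\gamma):u_b\simeq1,\ b'=\delta\gamma\},
\]
and this subgroup contains $(\delta c,c)$ for every $c\in C^{j-1}(Q;\Z^m)$.

Consider the compact metrizable abelian group
\[
\mathbb A=C^j(N;\Theta)\times C^{j-1}(N;\R^m/\Z^m).
\]
Let $S_Q\subseteq\mathbb A$ consist of the elements whose restriction to $Q$ equals $(b'',\gamma\bmod\Z^m)$ for some $(b,\gamma)\in E_Q$. It is a nonempty coset. To see that it is closed, add a pair $(\delta c,c)$ so that $\gamma$ takes values in $[0,1]^m$. The elements of $E_Q$ with this property form a compact set, because $b'=\delta\gamma-\beta$ is then bounded.

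If $Q\subseteq Q_1$, then $S_{Q_1}\subseteq S_Q$. By compactness, $S=\bigcap_QS_Q$ is a nonempty closed coset. Choose $(\theta,\bar\gamma)\in S$ according to its Haar probability measure. Let $\gamma$ be the lift of $\bar\gamma$ with values in $[0,1)^m$, and set
\[
b=(\delta\gamma-\beta,\ \theta).
\]
On each $Q$, the pair $(b,\gamma)$ differs from an element of $E_Q$ by some $(\delta c,c)$ with $c$ integral. Hence it belongs to $E_Q$. It follows that $b'$ is integral and that $f\cdot u_b$ is inessential. Moreover, $\|b'+\beta\|_\infty=\|\delta\gamma\|_\infty\le j+1$.

The coset $S$ is defined from the stated data without further choices, so the law of $b$ is preserved by their isomorphisms. It remains to check measurability. The coset $S_Q$ is a translate of a subgroup that depends only on the complex. The translation can be chosen in a Borel way: choose $b$ as a function of the homotopy class of $f|_Q$, and take the solution $\gamma$ of least Euclidean norm. Along any exhaustion of $N$, the Haar measures of the $S_Q$ converge weakly to that of $S$. Indeed, each limit point is supported on $S$ and invariant under the subgroup $S-S$. Thus the Haar measure of $S$ is a Borel function of the data.
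\end{proof}

\begin{proposition}\label{prop:suff}
If (d) holds, then $G\to Y$ has an invariant random Lipschitz section.
\end{proposition}

\begin{proof}
All bounds in this proof are non-random and independent of the simplex considered. We first replace $Y$ by a random complex, then construct a lift on that complex, and finally return to $Y$.

\smallskip
\emph{Step 1: the complex.} Choose $\eps>0$ so small that $G\to Y$ has a smooth section $\lambda$ on $B(o,5\eps)$. For $d(go,y)<5\eps$, set
\begin{equation}\label{eq:Psi}
\Psi(g,y)=g\,\lambda(g^{-1}y).
\end{equation}
Then $\Psi(g,y)o=y$, and $\Psi(ag,ay)=a\Psi(g,y)$ for $a\in G$. The derivative of $\Psi$ is bounded on the set $d(go,y)\le4\eps$, since this set is compact modulo $G$. We also take $\eps$ small enough for Riemannian centres of mass in balls of radius at most $5\eps$. Such a centre is unique, lies in the ball, and depends smoothly on the points and their weights \cite{Karcher}.

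Take $V$ as in Lemma~\ref{lem:net}, and let $N$ be the nerve of the cover of $Y$ by the open balls $B(vo,2\eps)$, $v\in V$. A comparison of volumes bounds the number of neighbours of a vertex, and hence $\dim N$. Define $q\colon N\to Y$ by sending $\sum w_vv$ to the centre of mass of the points $vo$ with weights $w_v$. By homogeneity and compactness, $q$ has bounded Lipschitz constant on simplices.

A \emph{lift} is a map $t$ from a subcomplex of $N$ to $G$ with $t(\cdot)o=q$. A simplex $\sigma$ with first vertex $v$ has the lift $\lambda_\sigma=\Psi(v,q(\cdot))$, whose Lipschitz constant is bounded.

\smallskip
\emph{Step 2: induction on skeleta.} We construct random lifts $t_j$ on $N^j$ with three properties:
\begin{enumerate}
\item[(i)] $t_j$ has bounded Lipschitz constant on simplices;
\item[(ii)] $r\circ t_j$ is inessential;
\item[(iii)] the joint law of the ordered set $V$ and of $t_j$ is invariant under left translations.
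\end{enumerate}
Start with $t_0(v)=v$, and suppose that $t_{j-1}$ is given.

On the boundary of a $j$-simplex $\sigma$, write $t_{j-1}=\lambda_\sigma\cdot c$ with $c\colon\partial\sigma\to K$. By \eqref{eq:metric}, the Lipschitz constant of $c$ is bounded. We have $r\circ t_{j-1}=(r\circ\lambda_\sigma)\cdot c$, and $r\circ\lambda_\sigma$ extends over $\sigma$. Hence (ii) shows that $c$ is null-homotopic. Extending each $c$ by Lemma~\ref{lem:ext} gives a lift $t$ on $N^j$ that satisfies (i). It satisfies (iii) as well, because translating $V$ and $t_{j-1}$ leaves the maps $c$ unchanged.

It remains to restore (ii). Let $\omega$ be as in \eqref{eq:omega}. By (d), the class $r^*\omega$ contains a closed left-invariant $\R^m$-valued form $\eta$. Set
\[
f=r\circ t,\qquad \beta(\sigma)=\int_\sigma t^*\eta .
\]
The de Rham theorem for Lipschitz cycles gives \eqref{eq:beta}. The cochain $\beta$ is bounded, because $t$ satisfies (i) and $\eta$ has constant norm. Conditionally on $V$ and $t$, choose $b$ by Lemma~\ref{lem:round}, and set
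\[
t_j=t\cdot u_b .
\]
This is a lift, and $r\circ t_j=f\cdot u_b$ is inessential. The values of $b$ lie in a non-random finite subset of $\pi_j(K)$, so (i) holds by \eqref{eq:metric}.

Finally, translate $V$ and $t$ by an element of $G$. The cochain $\beta$ does not change, since $\eta$ is left-invariant. The homotopy classes of $f$ do not change, since $G$ is connected. Hence the conditional law of $b$ does not change, and (iii) holds. After a bounded number of steps we have a lift $t_*$ on all of $N$.

\smallskip
\emph{Step 3: the section.} Set $w_v(y)=\max\{0,2\eps-d(y,vo)\}$. These functions are $1$-Lipschitz, their sum is at least $\eps$, and boundedly many are nonzero at each point. Define
\[
\psi\colon Y\to N,\qquad \psi(y)=\frac{\sum_vw_v(y)\,v}{\sum_vw_v(y)} .
\]
If $y_1$ is close enough to $y$, then $\psi(y)$ and $\psi(y_1)$ lie in a common simplex. Thus the pointwise Lipschitz constant of $t_*\circ\psi$ is bounded everywhere. Since $Y$ is a geodesic space, $t_*\circ\psi$ is Lipschitz. Moreover, $d(q(\psi(y)),y)\le2\eps$. Therefore
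\[
s(y)=\Psi\bigl(t_*(\psi(y)),\,y\bigr)
\]
is a Lipschitz section, and it is invariant by (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{maint}]
Clearly (a) implies (b). To obtain (c) from (b), apply Proposition~\ref{prop:converse} with $X=G$, $x=1$, and a smooth $K$-invariant probability density supported near $K$. Proposition~\ref{prop:build} shows that (c) implies (a), and Proposition~\ref{prop:nec} that (c) implies (d). Finally, (d) implies (c) by Proposition~\ref{prop:suff} and the last statement of Proposition~\ref{prop:converse}.
\end{proof}

In two cases the criterion takes a classical form. In the second, it says that $\fk$ is not homologous to zero in $\fg$, in the sense of Koszul \cite{Koszul}.

\begin{corollary}\label{cor:cases}
If $G$ is compact, the statements of Theorem~\ref{maint} hold if and only if $G\to Y$ has a continuous section. If $K$ is a maximal compact subgroup of $G$, they hold if and only if the restriction map $H^*(\fg)\to H^*(\fk)$ is surjective.
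\end{corollary}

\begin{proof}
Equivariant maps $r$ correspond to sections through $s(go)=g\,r(g)^{-1}$. On a compact connected group every class is left-invariant, which proves the first statement. If $K$ is maximal compact, then $Y$ is contractible and an equivariant $r$ exists. Any such $r$ restricts to a left translation of $K$. Hence $r^*$ is the inverse of the restriction isomorphism $H^*(G)\to H^*(K)=H^*(\fk)$.
\end{proof}

\begin{es}
In general, (d) is stronger than these two conditions together. Let $G=SL_2(\R)\times S^1$ and $K=\{(R_\vartheta,e^{in\vartheta})\}$, where $R_\vartheta$ is a rotation and $n\ge1$. The polar decomposition trivializes $G\to Y$, and $H^*(\fg)\to H^*(\fk)$ is surjective. An equivariant map $r$ has a class $(a,b)\in H^1(G;\Z)=\Z^2$ with $a+nb=1$. This class is left-invariant only if $a=0$. Thus (d) fails for $n\ge2$.
\end{es}

\section{Linear GENEOs on symmetric spaces}\label{Symmetric}

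In this section $Y$ is a simply connected Riemannian symmetric space, and $G$ is the identity component of its isometry group. We refer to \cite{Helgason} for structure theory and classification. Let $\mathcal L$ be the following list of irreducible spaces of noncompact type:
\[
C_{\mathbb C}/C,\qquad \Hyp^{2n+1},\qquad SL_{2n+1}(\R)/SO(2n+1),\qquad SU^*(2n)/Sp(n),\qquad E_{6(-26)}/F_4 .
\]
Here $C$ is a compact simple Lie group, $C_{\mathbb C}$ is its complexification, and $\Hyp^n$ is real hyperbolic space.

\begin{theorem}\label{teo:sym}
\begin{enumerate}
\item[(1)] All linear GENEOs with output domain $Y$ are representable if and only if every de Rham factor of $Y$ is a Euclidean space, a member of $\mathcal L$, a compact simple Lie group, or $S^7$.
\item[(2)] All linear GENEOs from $Y$ to $Y$ are representable if and only if every de Rham factor of $Y$ is a Euclidean space, a member of $\mathcal L$, a compact simple Lie group, or an odd-dimensional sphere.
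\end{enumerate}
In both cases, if the condition fails, there is a non-representable GENEO whose kernel is a smooth, compactly supported probability density.
\end{theorem}

We first take $Y$ irreducible and not Euclidean. Let $\fg=\fk\oplus\fp$ be its symmetric decomposition, $\fa\subseteq\fp$ a maximal abelian subspace, and $M$ the centralizer of $\fa$ in $K$, with Lie algebra $\fm$. Every $K$-orbit in $Y$ meets $\exp(\fa)o$, which $M$ fixes pointwise. For small regular $A\in\fa$, the stabilizer of $\exp(A)o$ in $K$ is exactly $M$.

Let $I(\fk)$ be the algebra of invariant polynomials on $\fk$, and $I^+(\fk)$ its ideal of positive degree. For $P\in I^+(\fk)$, let $P(\Omega)$ be the Chern--Weil form of the canonical connection of $G\to Y$. Dual symmetric spaces have the same $\fk$ and $\fm$, and their curvatures differ by a sign. So, for homogeneous $P$, the form $P(\Omega)$ vanishes on one if and only if it vanishes on the other.

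\begin{lemma}\label{lem:CW}
If a random $M$-frame exists, then $P(\Omega)=0$ for every $P\in I^+(\fk)$ that vanishes on $\fm$.
\end{lemma}

\begin{proof}
Let $\varpi\colon G/M\to Y$ be the projection. The pullback of $G\to Y$ by $\varpi$ reduces to the $M$-bundle $G\to G/M$, which has an invariant connection. The Chern--Weil form of $P$ for that connection is zero. The transgression formula for the two invariant connections gives an invariant form $\alpha$ with $\varpi^*P(\Omega)=d\alpha$. For a random $M$-frame $s$ we get $P(\Omega)=d(s^*\alpha)$. The theorems of Stokes and Fubini give $P(\Omega)=d\,\E[s^*\alpha]$. But $\E[s^*\alpha]$ is invariant, and invariant forms on a symmetric space are closed.
\end{proof}

We use two theorems of Cartan and Chevalley on compact connected groups $K\subseteq U$ \cite{Cartan,GHV}.
\begin{enumerate}
\item[(C1)] There is a linear map $I^+(\fu)\to H^*(\fu)$, compatible with restriction to subgroups, whose image generates $H^*(\fu)$. So if $I(\fu)\to I(\fk)$ is surjective, then $H^*(\fu)\to H^*(\fk)$ is surjective.
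\item[(C2)] The kernel of the Chern--Weil map $I(\fk)\to H^*(U/K)$ is the ideal $J$ generated by the restrictions of $I^+(\fu)$.
\end{enumerate}
The first assertion of the next lemma is classical (see \cite{Harris,GHV}). We include the short verification.

\begin{lemma}\label{lem:list}
Let $Y$ be irreducible of noncompact type. If $Y\in\mathcal L$, then $H^*(\fg)\to H^*(\fk)$ is surjective. Otherwise some homogeneous $P\in I^+(\fk)$ vanishes on $\fm$ and has $P(\Omega)\neq0$.
\end{lemma}

\begin{proof}
Let $\fu=\fk\oplus i\fp$ be the compact dual, which has the same complexification as $\fg$. For $Y\in\mathcal L$ it suffices, by (C1), to show that $I(\fu)\to I(\fk)$ is surjective.

This is clear for the diagonal in $\fu=\fk\oplus\fk$. In the three classical families, $\fk$ is $\mathfrak{so}(2n+1)$ or $\mathfrak{sp}(n)$. Its invariants are generated by the coefficients of the characteristic polynomial, and these extend to $\fu$. The basic invariants of $E_6$ have degrees $2,5,6,8,9,12$, and those of $F_4$ have degrees $2,6,8,12$. The two of odd degree therefore restrict to zero. The other four have no common nonzero zero on a complex Cartan subalgebra of $F_4$, so their restrictions are algebraically independent. Comparing Hilbert series shows that they generate $I(\mathfrak f_4)$.

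Now let $Y\notin\mathcal L$. If $\fu$ and $\fk$ have equal rank, let $P(\xi)$ be the Pfaffian of $\operatorname{ad}\xi|_{\fp}$. It vanishes on $\fm$, because $\fm$ centralizes $\fa$. Its form is a nonzero multiple of the Euler form. This form is nonzero, since the compact dual has positive Euler characteristic by the Hopf--Samelson theorem.

By the classification, three cases of unequal rank remain. By (C2), it suffices in each to find $P\notin J$ vanishing on $\fm$.
\begin{itemize}
\item For $\mathfrak{sl}_{2n}(\R)$ we have $\fm=0$ and $\fk=\mathfrak{so}(2n)$. The Pfaffian is not in $J$, which is generated by the coefficients of the characteristic polynomial.
\item For $\mathfrak e_{6(6)}$ we have $\fm=0$ and $\fk=\mathfrak{sp}(4)$. In degree $4$, the space $I(\fk)$ has dimension two and $J$ has dimension one.
\item For $\mathfrak{so}(2a+1,2b+1)$ with $a\ge b\ge1$, the algebra $\fm$ lies in the first summand of $\fk=\mathfrak{so}(2a+1)\oplus\mathfrak{so}(2b+1)$. Take the Killing form of the second summand. It is not in $J$, whose quadratic part is spanned by a definite form.\qedhere
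\end{itemize}
\end{proof}

On compact spaces there are also torsion obstructions. To find them we use the following homotopy groups \cite{BS,Mimura}, where $n\geq 2$:
\[
\pi_4(Sp(n))=\pi_8(F_4)=\pi_8(G_2)=\Z/2,\qquad \pi_4(SU(2n))=\pi_8(E_6)=\pi_7(SU(3))=0 .
\]
The groups $\pi_4(S^3)$, $\pi_8(S^7)$ and $\pi_8(S^6)$ have order two. Their generators have nonzero composites with the Hopf maps $S^7\to S^4$ and $S^{15}\to S^8$. In Toda's notation, $\eta_3\nu_4$ and the stable classes $\eta\sigma$ and $\eta^2\sigma$ are nonzero \cite{Toda}. Since the Hopf maps attach the top cells of the quaternionic and octonionic projective planes, we obtain:
\begin{enumerate}
\item[(H)] Every map $\mathbb HP^2\to S^3$ is null-homotopic on $S^4$. Every map from $\mathbb OP^2$ to $S^7$ or $S^6$ is null-homotopic on $S^8$.
\end{enumerate}

\begin{lemma}\label{lem:compact}
The bundle $G/M\to Y$ has no continuous section if $Y$ is $SU(2n+1)/SO(2n+1)$ with $n\ge1$, or $SU(2n)/Sp(n)$ with $n\ge3$, or $E_6/F_4$.
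\end{lemma}

\begin{proof}
Replacing $G$ by its universal cover does not change this bundle. Then $M$ is finite, $Sp(1)^n$, or $Spin(8)$, respectively. A section would reduce the structure group of $G\to Y$ to $M$. In the first case $G\to Y$ would be trivial, since $Y$ is simply connected. This is impossible because $\pi_1(G)=0$ and $\pi_1(K)\ne0$.

In the other cases let $B$ be $\mathbb HP^2$ or $\mathbb OP^2$, and let $l$ be $4$ or $8$. We claim that some map from the suspension $\Sigma B$ to $Y$ is surjective on $\pi_{l+1}$. For $SU(6)/Sp(3)$ and $E_6/F_4$, take the inclusion of the cut locus of $o$. These spaces have root system $A_2$, and the cut locus is the union of the $K$-orbits through the side of the alcove opposite to $o$ \cite{Crittenden}. The endpoints of that side are fixed, and the other orbits are copies of $B$. Thus $Y$ is $\Sigma B$ with one cell of dimension $3l+2$ attached. For $n>3$, compose with $SU(6)/Sp(3)\to SU(2n)/Sp(n)$, which is an isomorphism on $\pi_5$.

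Since $\pi_l(G)=0$ and $\pi_l(K)\neq0$, the bundle $G\to Y$ is nontrivial on $S^{l+1}\subseteq\Sigma B$. A reduction to $M$ would therefore have a clutching map $c\colon B\to M$ that is not null-homotopic on $S^l$. For $M=Sp(1)^n$ this contradicts (H).

For $M=Spin(8)$, apply (H) to the projection onto $Spin(8)/G_2=S^7\times S^7$. It shows that $c|_{S^8}$ comes from the nonzero element of $\pi_8(G_2)$. The map $G_2\to G_2/SU(3)=S^6$ is an isomorphism on $\pi_8$. It extends to $Spin(7)$, and hence to $Spin(8)$, which is homeomorphic to $S^7\times Spin(7)$. Composing this extension with $c$ again contradicts (H).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:sym}]
First let $Y$ be irreducible. Members of $\mathcal L$ have random frames, by Lemma~\ref{lem:list} and Corollary~\ref{cor:cases}. Projecting a random frame gives a random $M$-frame. The other spaces of noncompact type, and their compact duals, have no random $M$-frame, by Lemmas~\ref{lem:CW} and~\ref{lem:list}.

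Among the duals of $\mathcal L$, Lemma~\ref{lem:compact} leaves only compact groups and odd-dimensional spheres; note that $SU(4)/Sp(2)=S^5$. On a group, left translations give a section of $G\to Y$. On an odd-dimensional sphere, $G/M$ is the unit tangent bundle, which has a section. There $G$ is the oriented frame bundle, which has a section exactly for $S^3$ and $S^7$ \cite{BM}. Example~\ref{es:frames} turns these sections into random ones, and it also covers Euclidean spaces. Thus the factors in (1) are exactly those with a random frame. The factors in (2) are exactly those with a random $M$-frame, where $M$ is taken trivial for a Euclidean factor.

For a de Rham product $Y=\prod Y_i$, the groups $G$ and $K$ split accordingly. Products of independent random sections are invariant. Conversely, an invariant random section on $Y$ gives one on $Y_i$, by restriction to the slice through $o$ and projection. Hence (1) follows from Theorem~\ref{maint}, and sufficiency in (2) follows from Proposition~\ref{prop:build}.

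For necessity in (2), choose $x\in Y$ whose non-Euclidean components are $\exp(A_i)o$, with $A_i$ small and regular. Apply Proposition~\ref{prop:converse} to a smooth $K$-invariant probability density supported near $Kx$. If this GENEO is representable, each irreducible factor has a random $M_i$-frame. The same argument with $X=G$ and $x=1$ proves the last assertion for (1).
\end{proof}

\section{Absence of permutant measures}\label{Absence}

One might hope to restore the representation theorem by allowing measures of larger total variation. On spaces of noncompact type this is impossible.

\begin{theorem}\label{teo:none}
Let $Y$ be a symmetric space of noncompact type with an irreducible factor outside $\mathcal L$, and let $G$ be the identity component of its isometry group. Then every permutant measure concentrated on uniformly continuous maps $Y\to G$ is zero.
\end{theorem}

\begin{proof}
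Use the metric on $G$ given by the Cartan inner product. In \eqref{eq:Psi}, take the global section $\lambda(\exp(A)o)=\exp A$, $A\in\fp$. We claim that $\Psi\colon G\times Y\to G$ is Lipschitz.

Along a smooth path $(g,y)$, write $\Psi=g\exp A$ with $A\in\fp$. Set $\xi=g^{-1}\dot g$, $\zeta=\Psi^{-1}\dot\Psi$ and $D=\operatorname{ad}A$. The operator $D$ is self-adjoint and exchanges $\fk$ and $\fp$. Splitting $\zeta=e^{-D}\xi+\frac{1-e^{-D}}{D}\dot A$ into components gives
\begin{align*}
\zeta_\fk&=(\cosh D)\xi_\fk-(\sinh D)\xi_\fp+\tfrac{1-\cosh D}{D}\dot A,\\
\zeta_\fp&=(\cosh D)\xi_\fp-(\sinh D)\xi_\fk+\tfrac{\sinh D}{D}\dot A .
\end{align*}
Adding $\tanh(D/2)$ times the second line to the first, we obtain
\[
\zeta_\fk=\xi_\fk-\tanh(D/2)(\xi_\fp+\zeta_\fp).
\]
Since $|\zeta_\fp|=|\dot y|$ and $\|\tanh(D/2)\|\le1$, it follows that $|\zeta|\le2|\xi|+2|\dot y|$. This proves the claim.

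If $\mu\neq0$ were such a permutant measure, $|\mu|/\|\mu\|$ would be the law of an invariant random uniformly continuous map $h$. Then $y\mapsto\Psi(h(y),y)$ would be an invariant random uniformly continuous section. Proposition~\ref{prop:converse} would give a random frame, contrary to Theorems~\ref{maint} and~\ref{teo:sym}.
\end{proof}

\begin{rem}\label{rem:cont}
Uniform continuity cannot be replaced by continuity in Theorem~\ref{teo:none}. Let $\Gamma$ be a torsion-free, non-cocompact lattice in $G=PSL_2(\R)$. The surface $\Gamma\backslash\Hyp^2$ is open and orientable, hence parallelizable. The construction of Example~\ref{es:frames} then gives an invariant random smooth section of $G\to\Hyp^2$. By Theorem~\ref{teo:none}, it is not uniformly continuous.
\end{rem}

\section{Application}\label{Application}

Representability has a direct meaning for a linear layer. It says that $F(\p)$ is the expectation of $w\,\p h$, where $|w|\le1$ and $h$ is a random warp, with a joint law that respects the symmetry. Each sample is itself a non-expansive operator, and it reads one input value per output point. Theorem~\ref{teo:sym} decides on which standard domains all linear GENEOs can be sampled in this way. In the table $n\ge2$, and positive definite matrices carry the affine-invariant metric.

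\begin{center}
\begin{tabular}{lcc}
\hline
Output domain $Y$ & All input domains & Input domain $Y$\\
\hline
Euclidean space $\R^n$ & every $n$ & every $n$\\
Sphere $S^n$ & $n=3,7$ & $n$ odd\\
Hyperbolic space $\Hyp^n$ & $n$ odd & $n$ odd\\
Positive definite real $n\times n$ matrices & $n$ odd & $n$ odd\\
Positive definite Hermitian $n\times n$ matrices & every $n$ & every $n$\\
Complex hyperbolic and Siegel spaces & never & never\\
\hline
\end{tabular}
\end{center}

The finite theorem of \cite{BBBFQ} uses only permutations of the domain. For filters with a small receptive field, invertibility survives as well.

\begin{corollary}
If $G/K$ satisfies condition (d) of Theorem~\ref{maint}, there is $\eps>0$ with the following property. Every linear GENEO $F$ from $Y$ to $Y$ whose kernel is supported in $B(o,\eps)$ equals $F_\mu$ for a permutant measure concentrated on $2$-bi-Lipschitz diffeomorphisms, with $\|\mu\|=\|F\|$.
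\end{corollary}

\begin{proof}
Let $s$ be a random frame with derivative bounded by $L$. Proposition~\ref{prop:build}, with $\bar x=x$, uses the maps $h(y)=s(y)x$ for $x$ in the support of the kernel. Let $v$ be a unit tangent vector at $y$, and set $\xi=s(y)^{-1}ds(v)\in\fg$, so that $|\xi|\le L$. Then $|dh(v)|$ is the norm at $x$ of the Killing field of $\xi$. This norm equals $1$ at $x=o$. By compactness it lies in $[1/2,2]$ for $x\in B(o,\eps)$, where $\eps$ depends only on $L$ and the metric.

Since $Y$ is complete, $h$ is a covering map. Moving $x$ to $o$ shows that it is homotopic to the identity. Hence it is a diffeomorphism, and the derivative bounds make it $2$-bi-Lipschitz.
\end{proof}

\section{Conclusions}\label{Conclusions}

We have characterized the Riemannian homogeneous spaces of connected Lie groups, with compact stabilizers, on which the permutant representation theorem holds. Once a trivialization of $G\to G/K$ is given, the only further obstruction lies in real cohomology, because all integral and torsion choices can be made invariantly at random. The criterion leads to a complete classification of simply connected symmetric spaces, and its proof constructs the representing measures.

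Two questions remain. The first is to decide which individual operators are representable on a domain where the theorem fails. The second is to find the criterion on noncompact domains when the reparameterizations are only required to be continuous. Remark~\ref{rem:cont} shows that the answer there is different.

\end{document}
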